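# A Short Convergence Proof for Stochastic Three-Composite Convex Minimization with a Linear Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorems of Zhao and Cevher for their stochastic primal-dual algorithm. The convex and strongly convex cases both follow from one algebraic identity, valid for arbitrary sequences of vectors. The theorem for the convex case is false as printed, as we show by example. We prove it with the original constants when the primal comparison point is fixed before the expectation is taken. For the expected gap itself, we prove it with $3\sigma^2$ in place of the variance $\sigma^2$. The strongly convex bounds hold with their original constants, and no rate changes.

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^d}\big[P(x)\triangleq f(x)+g(x)+h(Ax)\big].\tag{1}$$

Here $f$, $g$ and $h$ are closed proper convex functions, $\nabla f$ is $L$-Lipschitz on $\mathbb R^d$ with $L>0$, and $A\in\mathbb R^{m\times d}$ has spectral norm $B>0$. The function $g$ is $\gamma$-strongly convex, where $\gamma=0$ is allowed. The smooth term $f(x)=\mathbb E_\xi[F(x,\xi)]$ is accessible through stochastic gradients.

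Zhao and Cevher [1] solve (1) by a stochastic version of the primal-dual hybrid gradient method (PDHG) [2–5]. Their main result [1, Theorem 1] bounds the expected primal-dual gap when $\gamma=0$, and a second theorem treats $\gamma>0$. A proof must handle three features: the stepsizes vary, the stepsize condition holds with equality, and the maximizer in the gap depends on the noise. We handle all three, in both regimes, with a single lemma.

### 1.1 Related Works

With constant stepsizes, PDHG is a proximal point method in a fixed metric [6]. Lu and Yang [7] derive a four-line deterministic proof from this fact, and Dai and Yan [8] extend such gap bounds to larger stepsizes. However, the stepsizes of [1] change the metric at every iteration.

The usual proofs for varying stepsizes [2, 3, 9] carry the indefinite term $\langle A(x^k-x^{k-1}),y^k-y\rangle$ through the sum. They apply Young's inequality at each iteration and again at the endpoint. For stochastic gradients, Chen *et al.* [9] also reserve slack in the stepsize condition to absorb the noise, and control the random maximizer by the auxiliary sequence of Nemirovski *et al.* [10]. The stepsizes of [1] leave no such slack. The proofs of [1] are in its supplement, which we have not seen, so we compare our argument with these analyses.

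Several of our ingredients are known.

- Folding the extrapolation into a shifted dual variable appears, for fixed step matrices, in Pham and Tran [11]. It is close to the predictor-corrector scheme of Chen and Teboulle [12].
- Bounding one noise term by nonexpansiveness is used in [13, 14].
- Comparing two runs of a method is the usual device of algorithmic stability [15]. The cocoercivity estimate we need for it is standard (see [8, Section 5.1]).
- The difference between an expected supremum and a supremum of expectations is emphasized by Alacaoglu *et al.* [16].

### 1.2 Saddle-Point Reformulation

Let $h^*$ be the Fenchel conjugate of $h$. Then $P(x)=\sup_y\mathcal L(x,y)$, where

$$\mathcal L(x,y)\triangleq f(x)+g(x)+\langle Ax,y\rangle-h^*(y).\tag{2}$$

For the output $(\bar x^K,\bar y^K)$ of the algorithm and sets $\mathcal X\subseteq\mathbb R^d$, $\mathcal Y\subseteq\mathbb R^m$, put

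$$Q(x,y)\triangleq\mathcal L(\bar x^K,y)-\mathcal L(x,\bar y^K),\qquad G_{\mathcal X,\mathcal Y}\triangleq\sup_{x\in\mathcal X,\,y\in\mathcal Y}Q(x,y).\tag{3}$$

Thus $G_{\mathcal X,\mathcal Y}$ is the partial primal-dual gap of [1]. It is the full gap when $\mathcal X=\operatorname{dom}g$ and $\mathcal Y=\operatorname{dom}h^*$. Points outside these domains give $Q=-\infty$ and can be ignored.

### 1.3 Main Contributions

We isolate an exact identity (Lemma S-1) that involves no convex function and no randomness. Its potential is a sum of two squared norms, so there is no cross term to carry, no endpoint estimate and no need for slack. Applied to the iterates minus a fixed point, it gives the bound of [1, Theorem 1] for each comparison point. Applied to the iterates minus the noise-free iterates, it moves the supremum inside the expectation. The same argument covers $\gamma=0$ and $\gamma>0$.

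We do not prove [1, Theorem 1] verbatim, because it is false: its noise constant must increase when the full supremum is inside the expectation (Proposition 1). We also correct one index and state one implicit hypothesis (Remark 1).

**Notation.** Norms are Euclidean. Sums without limits run over $0\le k\le K-1$. We write $R_{\mathcal X}\triangleq\sup_{x\in\mathcal X}\|x-x^0\|$ and $R_{\mathcal Y}\triangleq\sup_{y\in\mathcal Y}\|y-y^0\|$. Labels starting with 'S' refer to the supplemental material after the references.

## 2 Algorithm

### 2.1 Preliminaries

We use only the following textbook facts [17]. Let $\phi$ be closed, proper and $\kappa$-strongly convex, with $\kappa\ge0$.

**(F1)** The map $\operatorname{prox}_{t\phi}$ is nonexpansive, and $u^+=\operatorname{prox}_{t\phi}(u)$ satisfies $(u-u^+)/t\in\partial\phi(u^+)$.

**(F2)** If $s\in\partial\phi(u)$, then $\phi(u)-\phi(u')\le\langle s,u-u'\rangle-\frac\kappa2\|u-u'\|^2$. If also $s'\in\partial\phi(u')$, then $\langle s-s',u-u'\rangle\ge\kappa\|u-u'\|^2$.

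**(F3)** For all $u,u^+,u'$, we have $f(u^+)-f(u')\le\langle\nabla f(u),u^+-u'\rangle+\frac L2\|u^+-u\|^2$.

**(F4)** For all $u,u'$, we have $\langle\nabla f(u)-\nabla f(u'),u-u'\rangle\ge\frac1L\|\nabla f(u)-\nabla f(u')\|^2$.

### 2.2 Overview

**Algorithm 1** (SPDTCM [1]). Start from $z^0=x^0\in\operatorname{dom}g$ and $y^0\in\operatorname{dom}h^*$. For $k=0,\dots,K-1$, draw $\xi^k$, set $v^k=\nabla_xF(x^k,\xi^k)$, and compute

$$y^{k+1}=\operatorname{prox}_{\alpha_kh^*}(y^k+\alpha_kAz^k),\tag{4}$$

$$x^{k+1}=\operatorname{prox}_{\tau_kg}\big(x^k-\tau_k(A^Ty^{k+1}+v^k)\big),\tag{5}$$

$$z^{k+1}=x^{k+1}+\theta_{k+1}(x^{k+1}-x^k).\tag{6}$$

Return $x^K$ and $(\bar x^K,\bar y^K)=S_K^{-1}\sum\beta_k(x^{k+1},y^{k+1})$, where $S_K=\sum\beta_k$.

All parameters are positive. In both regimes they satisfy, for $k\ge0$,

$$\frac1{\tau_k}=L+\theta_{k+1}\alpha_{k+1}B^2,\qquad\frac1{\tau_{k+1}}=\theta_{k+1}\Big(\frac1{\tau_k}+\gamma\Big),\tag{7}$$

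$$\beta_{k+1}\theta_{k+1}=\beta_k,\qquad\frac{\beta_{k+1}}{\alpha_{k+1}}\le\frac{\beta_k}{\alpha_k}.\tag{8}$$

### 2.3 Non-strongly Convex $g$

Take $\gamma=0$, so that (7) is [1, (13)–(14)]. Let $\beta_k=\tau_k$ and let $\tau_k/\alpha_k$ be nonincreasing. Then (8) holds.

This covers both stepsize policies of [1]. Indeed, (7) gives $\tau_{k+1}/\alpha_{k+1}=B^2\tau_k^2/(1-L\tau_k)$, and both policies have nonincreasing $\tau_k$ and $\tau_1/\alpha_1\le\tau_0/\alpha_0$.

### 2.4 Strongly Convex $g$

Take $\gamma>0$, $\alpha_0\ge1$, $\theta_{k+1}=\alpha_k/\alpha_{k+1}$ and $\beta_k=\alpha_k/\alpha_0$. Together with (7), this is the choice in [1, Section 2.4], and (8) is immediate.

*Remark* 1. In [1], step (6) is printed with $\theta_k$, whereas the parameter rules correspond to $\theta_{k+1}$. Also, the monotonicity of $\tau_k/\alpha_k$ follows from [1, Section 2.3] but is not repeated in [1, Theorem 1]. Section 4.4 shows that both readings are necessary. Neither affects the constant stepsize policy.

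## 3 Convergence Analysis

### 3.1 Preliminaries

Let $\mathcal F_k$ be the $\sigma$-field generated by $\xi^0,\dots,\xi^{k-1}$, and let $\varepsilon^k\triangleq\nabla f(x^k)-v^k$. Throughout, we make the same assumption as [1].

**Assumption 1.** *For each $k$, almost surely, $\mathbb E[\varepsilon^k\mid\mathcal F_k]=0$ and $\mathbb E[\|\varepsilon^k\|^2\mid\mathcal F_k]\le\sigma^2$.*

The updates are Lipschitz, so all iterates are square integrable. Note that $x^k$ and $y^{k+1}$ are $\mathcal F_k$-measurable. Theorems 1 and 2 are proved in Sections S-1 to S-3, and Proposition 1 in Section 4.

### 3.2 Non-strongly Convex $g$

Put $\widetilde S_K\triangleq\sum\tau_k^2$ and

$$U_K(c)\triangleq\frac1{2S_K}\Big(R_{\mathcal X}^2+\frac{\tau_0}{\alpha_0}R_{\mathcal Y}^2\Big)+c\,\frac{\widetilde S_K}{S_K}\sigma^2.$$

In this notation, [1, Theorem 1] asserts that $\mathbb E[G_{\mathcal X,\mathcal Y}]\le U_K(1)$.

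**Theorem 1.** *Choose the parameters as in Section 2.3. For every $K\ge1$ and all nonempty bounded sets $\mathcal X$ and $\mathcal Y$,*

$$\sup_{x\in\mathcal X}\mathbb E\Big[\sup_{y\in\mathcal Y}Q(x,y)\Big]\le U_K(1),\tag{9}$$

$$\mathbb E[G_{\mathcal X,\mathcal Y}]\le U_K(3).\tag{10}$$

*If $\operatorname{dom}g$ and $\operatorname{dom}h^*$ are bounded, then (10) applies to the full gap.*

**Proposition 1.** *Even under the constant stepsize policy of [1], the bound $\mathbb E[G_{\mathcal X,\mathcal Y}]\le U_K(c)$ can fail for every $c<5/4$. For $c=1$, it can also fail for the full gap on bounded domains.*

*Remark* 2. Since $U_K(3)\le3U_K(1)$, the rates in [1] stand: $O(1/\sqrt K)$ for constant stepsizes and $O(\log K/\sqrt K)$ for decreasing ones. The objective error also keeps the original constant. If $x^*$ solves (1) and $\mathcal Y=\operatorname{dom}h^*$ is bounded, then (9) with $\mathcal X=\{x^*\}$ gives $\mathbb E[P(\bar x^K)]-P(x^*)\le U_K(1)$. We do not claim that the constant 3 is optimal.

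### 3.3 Strongly Convex $g$

With $C\triangleq2B^2+2L+\gamma$, the constants of [1, Theorem 2] are

$$\bar c_1=\frac{(\alpha_0B^2+\gamma)C}{\alpha_0\gamma B^4},\qquad\bar c_1'=\max\Big\{\frac{4\alpha_0C}{\gamma},1\Big\},\qquad c_2=\frac{C^2}{B^2\gamma^2}.$$

**Theorem 2.** *Choose the parameters as in Section 2.4. For every $K\ge1$ and all nonempty bounded sets $\mathcal X$ and $\mathcal Y$,*

$$\mathbb E[G_{\mathcal X,\mathcal Y}]\le\frac{\bar c_1'}{2K^2}\Big(\frac{R_{\mathcal X}^2}{\tau_0}+\frac{R_{\mathcal Y}^2}{\alpha_0}\Big)+\frac{\bar c_1\bar c_1'\sigma^2}K.\tag{11}$$

*Moreover, every saddle point $(x^*,y^*)$ of $\mathcal L$ satisfies*

$$\mathbb E\|x^K-x^*\|^2\le\frac{c_2\alpha_0}{K^2}\Big(\frac{\|x^0-x^*\|^2}{\tau_0}+\frac{\|y^0-y^*\|^2}{\alpha_0}\Big)+\frac{2\bar c_1c_2\alpha_0\sigma^2}K.\tag{12}$$

## 4 Counterexamples

This section justifies our changes to the statement in [1]. It is not used in the proofs of Theorems 1 and 2.

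### 4.1 Setup

Let $m=d$, $A=\omega I$ with $0<\omega<1$, $f=0$, $L=1-\omega^2$ and $x^0=y^0=0$. Take $\tau_k=\alpha_k=\theta_k=1$. This is the constant policy [1, (11)] with $\tilde r=L$, $\tilde a=\sqrt K$ and $\tilde b=\tilde b'=0$.

Let $F(x,\xi)=f(x)-\langle\xi,x\rangle$, with the $\xi^k$ independent and uniform on the signed basis vectors $\{\pm e_1,\dots,\pm e_d\}$. Then $\varepsilon^k=\xi^k$ and $\sigma=1$. In the next two examples, $\mathcal X$ and $\mathcal Y$ are centered balls, and $g$ and $h^*$ vanish on them and at the iterates. Hence

$$G_{\mathcal X,\mathcal Y}=\omega R_{\mathcal Y}\|\bar x^K\|+\omega R_{\mathcal X}\|\bar y^K\|.\tag{13}$$

To make $L$ the least Lipschitz constant of $\nabla f$, one may instead take $f=\frac L2\operatorname{dist}(\cdot,\mathcal X)^2$. The computations in these two examples are unchanged.

### 4.2 The Partial Gap

Let $d=1$, $K=2$, $g=h^*=0$, $\mathcal X=[-2,2]$ and $\mathcal Y=[-1,1]$. Then

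$$y^1=0,\qquad x^1=\xi^0,\qquad y^2=2\omega\xi^0,\qquad x^2=(1-2\omega^2)\xi^0+\xi^1.$$

For $\omega^2\ge1/2$ we have $\mathbb E|x^1+x^2|=1$, so (13) gives $\mathbb E[G_{\mathcal X,\mathcal Y}]=\omega/2+2\omega^2$. This tends to $5/2$ as $\omega\to1$, whereas $U_2(c)=5/4+c$. The first claim of Proposition 1 follows.

### 4.3 The Full Gap

Let $K\to\infty$, with $d=K^3$, $\varphi=3\pi/(2K)$ and $\omega=\sin\varphi$. Let $g$ and $h^*$ be the indicator functions of the centered balls $\mathcal X$ and $\mathcal Y$ of radii $\sqrt{2K}$ and $\sqrt K$. Then $U_K(1)=5/2$.

First omit the projections in (4) and (5). The iteration is then linear, with $x^k=\sum_{j=1}^ks_j\xi^{k-j}$ and $y^k=\sum_{j=1}^kt_j\xi^{k-j}$. Here $s_0=t_1=0$, $s_1=1$ and, for $j\ge1$,

$$t_{j+1}=t_j+\omega(2s_j-s_{j-1}),\qquad s_{j+1}=s_j-\omega t_{j+1}.$$

For $j\ge2$ the first relation reads $t_{j+1}=(1-\omega^2)t_j+\omega s_j$. Induction with the addition formulas gives

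$$s_j=(\cos\varphi)^{j-2}\cos j\varphi,\qquad t_j=(\cos\varphi)^{j-3}\sin j\varphi\qquad(j\ge2).$$

Since $(\cos\varphi)^K\to1$, we have $s_j=\cos j\varphi+o(1)$ and $t_j=\sin j\varphi+o(1)$, uniformly in $1\le j\le K$. By Riemann sums, with the same uniformity,

$$\omega\sum_{i=1}^js_i=\sin j\varphi+o(1),\qquad\omega\sum_{i=1}^jt_i=1-\cos j\varphi+o(1).$$

The means of $\cos^2$, $\sin^2$ and $(1-\cos)^2$ over $[0,3\pi/2]$ are $\frac12$, $\frac12$ and $\frac32+\frac4{3\pi}$.

With probability at least $1-1/K$, the vectors $\xi^0,\dots,\xi^{K-1}$ are orthonormal. On this event, $\|x^k\|^2$ and $\|y^k\|^2$ are at most $(\frac12+o(1))K$ for all $k\le K$. So for large $K$ the projections are inactive, and these are the true iterates. On the same event,

$$\|K\omega\bar x^K\|^2=\Big(\frac12+o(1)\Big)K,\qquad\|K\omega\bar y^K\|^2=\Big(\frac32+\frac4{3\pi}+o(1)\Big)K.$$

The gap (13) is always nonnegative, so

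$$\liminf_{K\to\infty}\mathbb E[G_{\mathcal X,\mathcal Y}]\ge\sqrt{\frac12}+\sqrt{3+\frac8{3\pi}}>2.66>\frac52.$$

This completes the proof of Proposition 1. ∎

### 4.4 The Two Readings in Remark 1

Keep the setup of Section 4.1, but remove the noise and leave $\alpha_0$ and $\theta_0$ free, as (7) permits. Take $d=1$, $K=2$, $g(x)=-x$, $h^*=0$, $\mathcal X=\{0\}$ and $\mathcal Y=[-2/\omega,2/\omega]$. If $\theta$ is the coefficient used to form $z^1$, then

$$\bar x^2=\frac{3-\omega^2(1+\theta)}2,\qquad G_{\mathcal X,\mathcal Y}=2|\bar x^2|-\bar x^2,\qquad U_2(c)=\frac1{\alpha_0\omega^2}.$$

With the printed index, $\theta=\theta_0$, the bound fails for large $\theta_0$. With $\theta=\theta_1=1$ but no monotonicity of $\tau_k/\alpha_k$, it fails for large $\alpha_0$.

# Supplemental Material

## S-1 The Identity

Put $\rho_k\triangleq\theta_{k+1}\alpha_{k+1}$, $\lambda_k\triangleq\beta_k/\tau_k$ and $\mu_k\triangleq\beta_k/\alpha_k$. Conditions (7) and (8) give

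$$\frac1{\tau_k}=L+\rho_kB^2,\qquad\lambda_{k+1}=\lambda_k+\gamma\beta_k,\qquad\frac{\beta_k}{\rho_k}=\mu_{k+1}\le\mu_k.\tag{S-1}$$

Let $u=(x^k,y^k)_{k=0}^K$ be *any* sequence in $\mathbb R^d\times\mathbb R^m$. Define $z^k$ by $z^0=x^0$ and (6). The *residuals*

$$p^k\triangleq\frac{x^k-x^{k+1}}{\tau_k}-A^Ty^{k+1},\qquad q^k\triangleq\frac{y^k-y^{k+1}}{\alpha_k}+Az^k$$

depend linearly on $u$. Set

$$T_k(u)\triangleq\langle p^k,x^{k+1}\rangle+\langle q^k,y^{k+1}\rangle+\frac L2\|x^{k+1}-x^k\|^2-\frac\gamma2\|x^{k+1}\|^2.$$

**Lemma S-1.** *Every sequence $u$ satisfies*

$$\sum\beta_kT_k(u)+\frac{\lambda_K}2\|x^K\|^2\le\frac{\lambda_0}2\|x^0\|^2+\frac{\mu_0}2\|y^0\|^2.$$

*Proof.* Let $w^k\triangleq y^k+\alpha_kA(z^k-x^k)$ and $\Delta^k\triangleq x^{k+1}-x^k$. Then $w^0=y^0$ and $w^{k+1}-y^{k+1}=\rho_kA\Delta^k$. So the two inner products in $T_k(u)$ add up to

$$\frac{\langle x^k-x^{k+1},x^{k+1}\rangle}{\tau_k}+\frac{\langle w^k-y^{k+1},y^{k+1}\rangle}{\alpha_k}-\frac{\langle w^{k+1}-y^{k+1},y^{k+1}\rangle}{\rho_k}.$$

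Apply $2\langle a-b,b\rangle=\|a\|^2-\|b\|^2-\|a-b\|^2$ to each term and use (S-1). With $H_k\triangleq\lambda_k\|x^k\|^2+\mu_k\|w^k\|^2$, this gives the identity

$$\begin{aligned}H_k-H_{k+1}-2\beta_kT_k(u)={}&\mu_k\|w^k-y^{k+1}\|^2+(\mu_k-\mu_{k+1})\|y^{k+1}\|^2\\&+\beta_k\rho_k\big(B^2\|\Delta^k\|^2-\|A\Delta^k\|^2\big).\end{aligned}$$

The right side is nonnegative. Sum over $k$ and drop $\mu_K\|w^K\|^2$. ∎

## S-2 Proof of Theorem 1

We assume only (7) and (8), so that the argument also serves for Theorem 2. Let $u$ now be the sequence of iterates. By (F1),

$$p^k+\varepsilon^k-\nabla f(x^k)\in\partial g(x^{k+1}),\qquad q^k\in\partial h^*(y^{k+1}).\tag{S-2}$$

**Step 1: the noise.** Put $M\triangleq\sum\beta_k\varepsilon^k$, $N\triangleq\sum\beta_k\langle\varepsilon^k,x^{k+1}\rangle$ and $V\triangleq\sigma^2\sum\beta_k\tau_k$. Then

$$\mathbb E[M]=0,\qquad\mathbb E\|M\|^2\le\lambda_KV,\qquad\mathbb E[N]\le V.\tag{S-3}$$

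The first two hold because the $\varepsilon^k$ are martingale differences and $\beta_k=\lambda_k\tau_k\le\lambda_K\tau_k$. For the third, replace $v^k$ by $\nabla f(x^k)$ in (5). The resulting point is $\mathcal F_k$-measurable and, by (F1), lies within $\tau_k\|\varepsilon^k\|$ of $x^{k+1}$. Hence $\mathbb E\langle\varepsilon^k,x^{k+1}\rangle\le\tau_k\sigma^2$.

**Step 2: subtract a point.** Let $(x,y)\in\operatorname{dom}g\times\operatorname{dom}h^*$. The sequence $u-(x,y)$ has residuals $p^k+A^Ty$ and $q^k-Ax$. Add (F3) to the two inequalities that (F2) gives for the subgradients (S-2):

$$\begin{aligned}\mathcal L(x^{k+1},y)-\mathcal L(x,y^{k+1})\le{}&\langle p^k+A^Ty+\varepsilon^k,x^{k+1}-x\rangle+\langle q^k-Ax,y^{k+1}-y\rangle\\&+\frac L2\|x^{k+1}-x^k\|^2-\frac\gamma2\|x^{k+1}-x\|^2\\={}&T_k\big(u-(x,y)\big)+\langle\varepsilon^k,x^{k+1}-x\rangle.\end{aligned}$$

Put $D(x,y)\triangleq\frac{\lambda_0}2\|x^0-x\|^2+\frac{\mu_0}2\|y^0-y\|^2$. Jensen's inequality and Lemma S-1 give, on every sample path and for all such $(x,y)$,

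$$S_KQ(x,y)+\frac{\lambda_K}2\|x^K-x\|^2\le D(x,y)+N-\langle M,x\rangle.\tag{S-4}$$

In Section 2.3 we have $\lambda_0=1$, $\mu_0=\tau_0/\alpha_0$ and $V=\sigma^2\widetilde S_K$. Taking the supremum over $y\in\mathcal Y$ and then the expectation proves (9).

**Step 3: subtract the noise-free run.** Let $\hat u=(\hat x^k,\hat y^k)_{k=0}^K$ be the deterministic sequence that Algorithm 1 produces from $(x^0,y^0)$ with exact gradients. Put $\delta^k\triangleq x^k-\hat x^k$ and $r^k\triangleq\nabla f(x^k)-\nabla f(\hat x^k)$. By (F4),

$$\langle r^k,\delta^{k+1}\rangle\ge\frac1L\|r^k\|^2+\langle r^k,\delta^{k+1}-\delta^k\rangle\ge-\frac L4\|\delta^{k+1}-\delta^k\|^2.$$

Apply the monotonicity in (F2) to the inclusions (S-2) for the two runs:

$$T_k(u-\hat u)\ge\langle r^k-\varepsilon^k,\delta^{k+1}\rangle+\frac L2\|\delta^{k+1}-\delta^k\|^2\ge-\langle\varepsilon^k,\delta^{k+1}\rangle.$$

The sequence $u-\hat u$ starts at zero and $\hat u$ is deterministic. So Lemma S-1 gives

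$$\frac{\lambda_K}2\mathbb E\|\delta^K\|^2\le\mathbb E\sum\beta_k\langle\varepsilon^k,\delta^{k+1}\rangle=\mathbb E[N]\le V.\tag{S-5}$$

In the last term of (S-4), write $-x=(x^K-x)-\delta^K-\hat x^K$. Use $\langle M,a\rangle\le\frac1{2\lambda_K}\|M\|^2+\frac{\lambda_K}2\|a\|^2$ for $a=x^K-x$ and for $a=-\delta^K$. This yields

$$S_KQ(x,y)-D(x,y)\le N+\frac{\|M\|^2}{\lambda_K}+\frac{\lambda_K}2\|\delta^K\|^2-\langle M,\hat x^K\rangle.$$

The right side does not depend on $(x,y)$. By (S-3) and (S-5), its expectation is at most $3V$. Therefore

$$S_K\,\mathbb E[G_{\mathcal X,\mathcal Y}]\le\frac{\lambda_0}2R_{\mathcal X}^2+\frac{\mu_0}2R_{\mathcal Y}^2+3V.\tag{S-6}$$

For the parameters of Section 2.3, this is (10). ∎

*Remark* S-1. Steps 1 and 2 already give the rates in Remark 2. Inserting $-\langle M,x\rangle\le R_{\mathcal X}\|M\|-\langle M,x^0\rangle$ into (S-4) yields $\mathbb E[G_{\mathcal X,\mathcal Y}]\le U_K(1)+R_{\mathcal X}\sigma\widetilde S_K^{1/2}/S_K$.

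## S-3 Proof of Theorem 2

Only the constants remain to be evaluated. Here $\lambda_0=1/\tau_0$, $\mu_0=1/\alpha_0$ and $\lambda_k=\alpha_k(\alpha_kB^2+L)/\alpha_0$. The middle relation in (S-1) becomes

$$(\alpha_{k+1}-\alpha_k)\big(B^2(\alpha_{k+1}+\alpha_k)+L\big)=\gamma\alpha_k.$$

Thus $\alpha_{k+1}>\alpha_k\ge1$ and $B^2(\alpha_{k+1}-\alpha_k)\le\gamma$. The second factor is therefore at most $2B^2\alpha_k+\gamma+L\le C\alpha_k$, so $\alpha_{k+1}-\alpha_k\ge\gamma/C$. Since $\alpha_0\ge1\ge\gamma/C$, we obtain $\alpha_k\ge(k+1)\gamma/C$. Consequently,

$$S_K\ge\frac{\gamma K^2}{2\alpha_0C}\ge\frac{2K^2}{\bar c_1'},\qquad\lambda_K\ge\frac{B^2\alpha_K^2}{\alpha_0}\ge\frac{K^2}{c_2\alpha_0}.$$

Also $\beta_k\tau_k\le1/(\alpha_0B^2)\le\bar c_1/2$, so $V\le\bar c_1\sigma^2K/2$. Substituting into (S-6) proves (11).

At a saddle point, $Q(x^*,y^*)\ge0$. Hence (S-3) and (S-4) give

$$\lambda_K\,\mathbb E\|x^K-x^*\|^2\le2D(x^*,y^*)+2V,$$

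and (12) follows from the bounds on $\lambda_K$ and $V$. ∎
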